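# EXPONENT MATRIX ESTIMATION FOR REGULARLY VARYING RANDOM VECTORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tails of a regularly varying random vector are governed by a matrix exponent $E$. Meerschaert and Scheffler used the sample covariance matrix to estimate the real parts of the eigenvalues of $E$, when these exceed $1/2$. We estimate the exponent itself, which may have any Jordan form with eigenvalues in the right half plane. For identically distributed data with a consistent tail empirical measure, our estimator recovers the scaling operators $\lambda^E$ up to a change of coordinates and the symmetries of the limit measure. Neither ambiguity can be removed. If the symmetry group is finite, the estimated matrix converges in suitable coordinates, and so do its complex eigenvalues. It is then asymptotically normal for independent data with negligible bias. For independent data with polynomially small bias the rate is polynomial, and it is minimax optimal in a planar family of examples.

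*Key words and phrases.* Multivariable regular variation, operator stable laws, symmetry group, Hill's estimator, moving averages.

## 1. Introduction

Large price changes can follow different power laws in different portfolios, and a single matrix exponent describes all of these laws at once. The real parts of its eigenvalues give the tail indices. The rest of the matrix tells how the direction of a shock changes as the shock grows, which is needed to extrapolate from observed shocks to larger ones. The main theorem of Meerschaert and Scheffler [16, Theorem 9.1] estimates the real parts, in the infinite variance case and at a logarithmic rate. To our knowledge, no consistent estimator of a general exponent has been available.

This paper constructs one. We standardize the data by a weighted sample covariance matrix, and then solve a linear least squares problem. Theorem 4.1 shows that this recovers the exponent, up to a change of coordinates and the symmetries of the limit measure, whenever the data have a common regularly varying law and a consistent tail empirical measure. The real parts are always recovered, and the complex eigenvalues are recovered when the symmetry group is finite. The variance may be finite, and the exponent need not be diagonalizable.

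Our hypotheses hold for the independent data and the moving averages of [16, Examples 9.8 and 9.9]. They also hold for moving averages with noncommuting coefficients, when the innovations have real diagonalizable power norming. With a slowly growing threshold, they hold for every stationary ergodic sequence whose marginal law varies regularly. They are not implied by the abstract hypotheses of [16], which leave the imaginary parts undetermined, and we do not treat the semistable case [16, Example 9.11].

## 2. Exponents and symmetries

Let $\Gamma=\mathbb R^d\setminus\{0\}$. Measures are restricted to $\Gamma$, and functions on $\Gamma$ are given the value zero at the origin. Write $\nu(f)=\int f\,d\nu$, and define the image of $\nu$ under a matrix $A$ by $(A\nu)(f)=\nu(f\circ A)$. A measure is *full* if it is not concentrated on a proper subspace. Convergence of measures refers to bounded continuous test functions that vanish near the origin. The letter $C$ denotes constants that may change from line to line.

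Let $E$ be a real $d\times d$ matrix whose eigenvalues, counted with multiplicity, have real parts $0<a_1\le\dots\le a_d$. A probability law $\mu$ *varies regularly with exponent $E$* if there are invertible matrices $B_m$ such that
$$B_{[\lambda m]}B_m^{-1}\to\lambda^{-E}\quad(\lambda>0),\qquad m\,B_m\mu\to\phi, \tag{2.1}$$
where $\phi$ is full and finite outside each neighborhood of the origin. Replacing $m$ by $[\lambda m]$ gives
$$\lambda^E\phi=\lambda\,\phi\qquad(\lambda>0). \tag{2.2}$$
For $a_1>1/2$, these are the laws attracted to an operator stable law with no normal component, see [15].

The *symmetry group* $\mathcal S$ consists of the invertible $A$ with $A\phi=\phi$. It is compact (Proposition 4.4 contains a proof). By (2.2), an invertible $A$ satisfies
$$A\phi=\lambda\phi\quad\Longleftrightarrow\quad A\in\lambda^E\mathcal S. \tag{2.3}$$

**Remark 2.1.** The law $\mu$ leaves $E$ ambiguous in two ways. First, (2.1) also holds for $(AB_m,AEA^{-1},A\phi)$, for any invertible $A$. Second, symmetries create multiple exponents, as in Holmes, Hudson and Mason [11]. Suppose that $\lambda^{-E}\lambda^F\in\mathcal S$ for $1\le\lambda\le e$, and hence for all $\lambda>0$. Then $m^{-F}m^E$ lies in the compact group $\mathcal S$, and (2.1) holds for $(m^{-F}m^EB_m,F,\phi)$. The natural measure of the error in a candidate exponent $F$ is therefore
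$$\ell(F)=\sup_{1\le\lambda\le e}\operatorname{dist}(\lambda^{-E}\lambda^F,\mathcal S). \tag{2.4}$$

**Example 2.2.** Suppose that the eigenvalues of $E$ are real and each has one Jordan block. Then $\mathcal S$ is finite. Indeed, for $A\in\mathcal S$ the matrices $e^{sE}Ae^{-sE}$ lie in $\mathcal S$. Their entries are exponential polynomials with real exponents that are bounded on $\mathbb R$, hence constant. So $A$ commutes with $E$ and is a polynomial in $E$. Compactness now forces $A=\pm I$ on each block.

## 3. Exponent estimation

Let $\lambda_{1n}\le\dots\le\lambda_{dn}$ be the eigenvalues of $M_n=n^{-1}\sum_{t\le n}X_tX_t'$. Theorem 9.1 of [16], which extends [14], states that
$$\frac{\log(n\lambda_{jn})}{2\log n}\to a_j\quad\text{in probability}. \tag{3.1}$$
It assumes the first limit in (2.1), that $a_1>1/2$, that the spectral subspaces of $E$ are orthogonal and $B_n$-invariant, and that $nB_nM_nB_n'$ is tight with almost surely positive definite limit points. Already for scalar Pareto data, the error in (3.1) has exact order $1/\log n$. Theorem 9.4 of [16] also recovers the two extreme spectral subspaces.

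Those assumptions cannot determine imaginary parts. Let $E_{\rm im}$ be the semisimple part of $E$ with the real parts of its eigenvalues removed. The group $\lambda^{E_{\rm im}}$ is bounded and commutes with $E$. Hence the assumptions remain true for $n^{E_{\rm im}}B_n$ and $E-E_{\rm im}$.

Becker-Kern and Pap [3] and Abry and Didier [1] develop the eigenvalue method for operator self-similar processes, again for the real parts. Scheffler [19] estimates the spectral measure when the exponent is known. Heikkilä, Dominicy and Ilmonen [9] study Hill's estimator [10] applied to Mahalanobis distances, for elliptical laws with one tail index.

Our starting point is the derivative of (2.2) at $\lambda=1$. With $D_Ff(x)=\nabla f(x)\cdot Fx$, it reads
$$\phi(D_Ef-f)=0. \tag{3.2}$$
This equation is *linear* in $E$. For $d=1$ and $f(x)=\log_+|x|$, its empirical version gives Hill's estimator. For $d>1$ we need more test functions, and a substitute for the unknown $B_m$.

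Choose integers $m=m(n)\to\infty$ with $k=n/m\to\infty$. Here $k$ plays the role of the number of order statistics in Hill's estimator. Put
$$\rho(s)=\int_0^se^{-1/u}\,\frac{du}u,\qquad w(x)=e^{-|x|^2-|x|^{-2}},\qquad e_\omega(x)=e^{i\omega\cdot x},\qquad f_\omega=we_\omega .$$
First let $\hat\Sigma_n$ minimize, over positive definite $\Sigma$,
$$\frac1k\sum_{t=1}^n\rho(X_t'\Sigma^{-1}X_t)+\log\det\Sigma. \tag{3.3}$$
Then $\hat\Sigma_n=k^{-1}\sum_t\rho'(X_t'\hat\Sigma_n^{-1}X_t)X_tX_t'$ is a weighted sample covariance matrix. Next set $Y_t=\hat\Sigma_n^{-1/2}X_t$, and let $\hat F_n$ minimize, over all real $d\times d$ matrices,
$$Q_n(F)=\int\Big|\frac1k\sum_{t=1}^n(D_Ff_\omega-f_\omega)(Y_t)\Big|^2\frac{d\omega}{(1+|\omega|^2)^{d+3}}. \tag{3.4}$$
This amounts to solving $d^2$ linear equations. Our estimators are
$$\hat E_n=\hat\Sigma_n^{1/2}\hat F_n\hat\Sigma_n^{-1/2},\qquad\hat\phi_n=\frac1k\sum_{t=1}^n\delta_{Y_t}. \tag{3.5}$$
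If a minimizer does not exist or is not unique, we use the identity matrix.

Criterion (3.3) defines an M-estimator of scatter in the sense of Maronna [13], except that the divisor $k$ moves it out into the tail. The convexity argument that we use for it comes from that literature, see Dümbgen, Pauly and Schweizer [7]. Criterion (3.4) is modeled on score matching [12] and minimum Stein discrepancy estimation [2]. Linear equations for infinitesimal generators are also used in symmetry discovery [20].

## 4. Exponent estimator proof for dependent random vectors

Define the tail empirical measure $\phi_n=k^{-1}\sum_{t\le n}\delta_{B_mX_t}$.

**Basic Assumptions:**

(B1) The $X_t$ have a common law $\mu$ that satisfies (2.1).

(B2) $\phi_n(f)\to\phi(f)$ in probability for every continuous $f$ with compact support in $\Gamma$.

Resnick and Stărică [17] derive the consistency of Hill's estimator from the scalar form of (B2). To measure the speed of convergence, put $w_0(x)=e^{-|x|-1/|x|}$ and
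$$\|\nu\|_*^2=\int\frac{|\nu(w_0e_\omega)|^2}{(1+|\omega|^2)^{d+1}}\,d\omega,\qquad\Delta_n=\|\phi_n-\phi\|_*,\qquad b_m=\|mB_m\mu-\phi\|_* .$$
By Remark 2.1, the matrix $E$ is tied to the coordinates defined by $B_m$. In those coordinates our estimator is
$$E_n=B_m\hat E_nB_m^{-1}.$$
The matrices $E_n$, $\hat E_n$ and $\hat F_n$ are similar.

**Theorem 4.1.** *Under the basic assumptions, $\Delta_n\to0$ in probability, and the following hold with a constant $C$ depending only on $E$ and $\phi$.*

*(a) With probability tending to one, (3.3) and (3.4) have unique minimizers. Moreover $B_m\hat\Sigma_nB_m'$ converges in probability to a nonrandom positive definite matrix.*

*(b) With probability tending to one, $\ell(E_n)\le C\Delta_n$.*

*(c) The ordered real parts of the eigenvalues of $\hat E_n$ converge in probability to $a_1,\dots,a_d$.*

*(d) If $\mathcal S$ is finite, then $\|E_n-E\|\le C\Delta_n$ with probability tending to one, so the complex eigenvalues of $\hat E_n$ converge in probability to those of $E$. In this case there is a continuous matrix valued function $\Lambda$, with $\|\Lambda\|\le Cw_0$, such that*
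$$E_n-E=(\phi_n-\phi)(\Lambda)+o_P(1)\,\Delta_n. \tag{4.1}$$

When $\mathcal S$ is infinite, as it is for elliptical laws, the least squares problem becomes singular in the limit and gives no bound on $E_n$. The proof of (b) therefore works with the group generated by $E_n$. We begin with standard bounds of Potter type.

**Lemma 4.2.** *Let $X$ have a law satisfying (2.1), and let $0<\beta<1/a_d$ and $\beta'>1/a_1$. For all $m\ge1$ and $r>0$,*
$$m\,\mathbb P(|B_mX|>r)\le C(r^{-\beta}+r^{-\beta'}),\qquad\|B_m\|\le Cm^{-1/\beta'}. \tag{4.2}$$
*The first bound also holds for $\phi\{|x|>r\}$.*

*Proof.* Take an integer $q\ge2$ with $\|q^E\|<q^{1/\beta}$ and $\|q^{-E}\|<q^{-1/\beta'}$. For some $m_0\ge q$ and all $m\ge m_0$,
$$\|B_mB_{qm}^{-1}\|\le q^{1/\beta},\qquad\|B_mB_{[m/q]}^{-1}\|\le q^{-1/\beta'}.$$
Iterating the second inequality bounds $\|B_m\|$. Let $c=\sup_m m\,\mathbb P(|B_mX|>1)<\infty$. For $m\ge m_0$ and $j\ge0$, iteration also gives
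$$m\,\mathbb P(|B_mX|>q^{j/\beta})\le m\,\mathbb P(|B_{q^jm}X|>1)\le cq^{-j}.$$
In the same way $m\,\mathbb P(|B_mX|>q^{-j/\beta'})\le2cq^j$ if $m\ge m_0q^j$, and otherwise the left side is at most $m_0q^j$. Monotonicity in $r$ proves (4.2) for $m\ge m_0$. For smaller $m$ use $|B_mx|\le C|B_{m_0}x|$, and for $\phi$ pass to the limit. □

**Lemma 4.3.** *Let $K$ be a compact metric space and $f_z(x)$ a continuous function of $(z,x)\in K\times\Gamma$, with $|f_z(x)|\le C\log(1+|x|^N)$ for some $N>1/a_1$. Under the basic assumptions, $\sup_z|\phi_n(f_z)-\phi(f_z)|\to0$ in probability. The same holds with $mB_m\mu$ in place of $\phi_n$. In particular $b_m\to0$, and $\Delta_n\to0$ in probability.*

*Proof.* Integrate $\log(1+|x|^N)$ over $\{|x|\notin[1/r,r]\}$ against $\mathbb E\phi_n=mB_m\mu$, or against $\phi$. By (4.2) the result tends to zero as $r\to\infty$, uniformly in $m$. By Markov's inequality, we may thus multiply the $f_z$ by a continuous cutoff with compact support in $\Gamma$. The resulting family is totally bounded in the supremum norm, and $\phi_n$ has mass $O_P(1)$ on its support. Apply (B2), or (2.1), to a finite net.

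For the last claim, $(\phi_n-\phi)(w_0e_\omega)$ tends to zero uniformly on compact sets of $\omega$, and is bounded by $(\phi_n+\phi)(w_0)=O_P(1)$. The argument for $b_m$ is the same. □

For positive definite $P$, let $L_\nu(P)=\int\rho(x'Px)\,\nu(dx)-\log\det P$.

**Proposition 4.4.** *The function $L_\phi$ has a unique minimizer $P_0$, and $\mathcal S$ is a compact group of isometries of the inner product $x'P_0y$. Under the basic assumptions, with probability tending to one $\phi_n$ is full and $L_{\phi_n}$ has a unique minimizer $P_n$. Furthermore $P_n\to P_0$ in probability.*

*Proof.* The function $\rho$ vanishes to infinite order at zero, and $\rho(s)\sim\log s$ at infinity. Hence $L_\phi$ is finite and continuous.

Any two distinct positive definite matrices lie on a curve $P_s=Ge^{sH}G'$, with $G$ invertible and $H\ne0$ symmetric. Along it $\log\det P_s$ is affine, and $u(s)=\log x'P_sx$ is convex. If $HG'x\ne0$, then
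$$u''+(u')^2=\frac{x'GH^2e^{sH}G'x}{x'P_sx}>0.$$
The function $v\mapsto\rho(e^v)$ has positive first and second derivatives, so $\rho(x'P_sx)$ is strictly convex in $s$ for these $x$. It is constant for all other $x$. Thus $L_\nu$ is convex along these curves, and strictly convex when $\nu$ is full. This gives uniqueness for full $\nu$.

The function $v\mapsto\phi\{v\cdot x\ne0\}$ is positive and lower semicontinuous on the unit sphere, so its infimum $\iota$ is positive. By (2.2), $\iota=\lambda\iota$ for all $\lambda>0$. Therefore
$$\phi\{v\cdot x\ne0\}=\infty\qquad(v\ne0). \tag{4.3}$$
Suppose that the symmetric matrix $H\neq 0$ has an eigenvalue $h>0$, with unit eigenvector $v$. Then $x'e^{sH}x\ge e^{sh}(v\cdot x)^2$, so Fatou's lemma and (4.3) give $L_\phi(e^{sH})/s\to\infty$ as $s\to\infty$. If there is no such eigenvalue, then $L_\phi(e^{sH})\ge-s\operatorname{tr}H\to\infty$.

It follows that $\{H:L_\phi(e^H)\le L_\phi(I)\}$ is bounded. Indeed, this set is closed and star-shaped, so if unbounded it would contain a ray. Hence $P_0$ exists. For $A\in\mathcal S$ we have $L_\phi(A'PA)=L_\phi(P)-2\log|\det A|$, so uniqueness gives $A'P_0A=P_0$. Since $\mathcal S$ is closed in $\mathrm{GL}(\mathbb R^d)$, it is compact.

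Put $G_0=P_0^{1/2}$ and fix $\varepsilon>0$. By Lemma 4.3, with probability tending to one,
$$L_{\phi_n}(G_0e^HG_0)>L_{\phi_n}(P_0)$$
for all symmetric $H$ with $\|H\|=\varepsilon$. Convexity extends this to $\|H\|\ge\varepsilon$. So a minimizer exists, and every minimizer has $\|H\|<\varepsilon$. On this event $\phi_n$ is full, for if it were concentrated on $v^\perp$ then $L_{\phi_n}(I+svv')\to-\infty$ as $s\to\infty$. □

All matrix norms are equivalent. In the rest of this section we use the operator norm of the inner product $x'P_0y$, which is unchanged by multiplication by elements of $\mathcal S$.

Let $\mathcal H$ be the complex space $L^2((1+|\omega|^2)^{-d-3}d\omega)$, regarded as a real Hilbert space. For a signed measure $\nu$ with $|\nu|(w_0)<\infty$ and an invertible $G$, define $R(\nu,F,G)\in\mathcal H$ by
$$R(\nu,F,G)(\omega)=\nu\big((D_F-1)(f_\omega\circ G)\big).$$
This is affine in $F$. Denote its linear part by $J(\nu,G)$.

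**Proposition 4.5.** *Let $K\subset\mathrm{GL}(\mathbb R^d)$ be compact and $f\in C_c^\infty(\Gamma)$. For all $A,G,G_1\in K$, all $F$, and all such $\nu$,*
$$\|R(\nu,F,G)\|\le C(1+\|F\|)\|\nu\|_*, \tag{4.4}$$
$$\|R(\nu,F,G)-R(\nu,F,G_1)\|\le C(1+\|F\|)\|\nu\|_*\|G-G_1\|, \tag{4.5}$$
$$|\nu(f\circ A)|\le C_f\|\nu\|_*,\qquad\big|\nu\big((D_F-1)(f\circ A)\big)\big|\le C_f\|R(\nu,F,G)\|. \tag{4.6}$$
*Here $C$ depends only on $K$, and $C_f$ only on $K$ and $f$. If $J(\nu,G)H=0$, then $\nu(D_Hf)=0$.*

*Proof.* Write a Schwartz function as $g=\int\tilde g(\omega)e_\omega\,d\omega$, and let $\|g\|_{(j)}^2=\int|\tilde g|^2(1+|\omega|^2)^jd\omega$. This norm is equivalent to the sum of the $L^2$ norms of the derivatives of $g$ up to order $j$. Note that
$$|(D_F-1)(f_\omega\circ G)|\le C(1+\|F\|)(1+|\omega|)\,w_0. \tag{4.7}$$
Fubini's theorem and the Cauchy–Schwarz inequality give
$$|\nu(w_0g)|\le\|\nu\|_*\|g\|_{(d+1)},\qquad\nu\big((D_F-1)((wg)\circ G)\big)=\int\tilde g\,R(\nu,F,G)\,d\omega. \tag{4.8}$$
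Take $g=(f\circ A)/w_0$ in the first formula and $g=(f\circ AG^{-1})/w$ in the second. These functions are smooth and compactly supported, with Sobolev norms bounded uniformly over $K$. This proves (4.6). The linear part of the second formula proves the final assertion.

For a general Schwartz function $g$, write $(D_F-1)((wg)\circ G)=w_0h_G$. Then $h_G$ is a finite sum of terms $u(x)(\partial^\alpha g)(Gx)$ with $|\alpha|\le1$, where $u$ is $w(Gx)/w_0(x)$ times a polynomial in $x$ and $|Gx|^{-2}$. The derivative $\partial_Gh_G$ in any entry of $G$ has the same form, with $|\alpha|\le2$.

The ratio $w(Gx)/w_0(x)$ and all of its derivatives vanish faster than any power at zero and at infinity, uniformly for $G$ in a compact neighborhood of $K$. Leibniz's rule now gives
$$\|h_G\|_{(d+1)}+\|\partial_Gh_G\|_{(d+1)}\le C(1+\|F\|)\|g\|_{(d+3)}.$$
Insert this in (4.8) and take the supremum over $\|g\|_{(d+3)}\le1$. This yields (4.4), and (4.5) for small $\|G-G_1\|$. The remaining case of (4.5) follows from (4.4). □

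**Proposition 4.6.** *If $\phi(D_Hf)=0$ for all $f\in C_c^\infty(\Gamma)$, then $e^{sH}\in\mathcal S$ for all real $s$. Moreover, there are finitely many $g_j\in C_c^\infty(\Gamma)$ such that*
$$\operatorname{dist}(A,\mathcal S)\le C\max_j|\phi(g_j\circ A)-\phi(g_j)| \tag{4.9}$$
*on the compact set $K_0=\{A:\operatorname{dist}(A,\mathcal S)\le1/2\}\subset\mathrm{GL}(\mathbb R^d)$.*

*Proof.* The first claim holds because $\frac d{ds}\phi(f\circ e^{sH})=\phi(D_H(f\circ e^{sH}))=0$.

Choose a countable family $g_1,g_2,\dots$ in $C_c^\infty(\Gamma)$ such that each $f\in C_c^\infty(\Gamma)$ is a $C^1$ limit of members supported in a common compact subset of $\Gamma$. If (4.9) fails for every initial segment, there are $A_N$ with $r_N=\operatorname{dist}(A_N,\mathcal S)\in(0,1/2]$ and
$$|\phi(g_j\circ A_N)-\phi(g_j)|<r_N/N\qquad(j\le N). \tag{4.10}$$
Multiplying $A_N$ on the right by a symmetry changes neither side. So we may take $A_N=I+r_NH_N$ with $\|H_N\|=1$.

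Along a subsequence, $A_N$ converges and $H_N\to H$. By (4.10) the limit of $A_N$ is a symmetry, so $r_N\to0$. Dividing (4.10) by $r_N$ gives $\phi(D_Hg_j)=0$ for every $j$, and hence $e^{sH}\in\mathcal S$ for all $s$. But then $r_N\le\|A_N-e^{r_NH}\|=o(r_N)$, a contradiction. □

*Proof of Theorem 4.1.* Lemma 4.3 gives $\Delta_n\to0$.

(a) With $P=(B_m\Sigma B_m')^{-1}$, criterion (3.3) differs from $L_{\phi_n}(P)$ by a constant. So Proposition 4.4 gives $(B_m\hat\Sigma_nB_m')^{-1}=P_n\to P_0$. Put $G_n=P_n^{1/2}$. Polar decomposition gives $\hat\Sigma_n^{-1/2}B_m^{-1}=O_nG_n$ with $O_n$ orthogonal, so that
$$\hat\phi_n=O_nG_n\phi_n,\qquad\hat F_n=(O_nG_n)E_n(O_nG_n)^{-1}. \tag{4.11}$$
Since $f_\omega\circ O_n=f_{O_n'\omega}$, we have
$$Q_n\big((O_nG_n)F(O_nG_n)^{-1}\big)=\|R(\phi_n,F,G_n)\|^2.$$
Thus $E_n$ minimizes $\|R(\phi_n,\cdot\,,G_n)\|$.

If $J(\phi_n,G_n)H=0$, then $\phi_n(D_Hf)=0$ for all $f\in C_c^\infty(\Gamma)$. The gradient of $f$ can be prescribed freely at the finitely many atoms of $\phi_n$, so $H$ vanishes at these atoms. As $\phi_n$ is full, $H=0$. This proves uniqueness.

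(b) By (4.7) we may differentiate $\phi(f_\omega\circ Ge^{sE})=e^s\phi(f_\omega\circ G)$ at $s=0$. This gives $R(\phi,E,G)=0$ for every $G$. Let $K\subset\mathrm{GL}(\mathbb R^d)$ be a compact set containing a neighborhood of $G_0$ and all the sets $e^{-vE}K_0$, $0\le v\le1$. With probability tending to one $G_n\in K$, and then (4.4) gives
$$\|R(\phi_n,E_n,G_n)\|\le\|R(\phi_n,E,G_n)\|=\|R(\phi_n-\phi,E,G_n)\|\le C\Delta_n. \tag{4.12}$$

Put $U_s=e^{-sE}e^{sE_n}$, and let $\tau$ be the largest number in $[0,1]$ such that $U_s\in K_0$ for all $s\le\tau$. Fix $s\le\tau$ and a function $g_j$ from (4.9). For $0\le u\le s$ set
$$A_u=e^{-sE}e^{uE_n}=e^{-(s-u)E}U_u\in K,\qquad\psi(u)=e^{-u}\phi_n(g_j\circ A_u).$$
Then $\psi'(u)=e^{-u}\phi_n((D_{E_n}-1)(g_j\circ A_u))$. By (4.6) and (4.12) we get $|\psi'(u)|\le C\Delta_n$, however large $E_n$ may be. By (4.6) and (2.2),
$$\psi(0)=e^{-s}\phi(g_j)+O(\Delta_n),\qquad\psi(s)=e^{-s}\phi(g_j\circ U_s)+O(\Delta_n).$$
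Hence (4.9) gives $\operatorname{dist}(U_s,\mathcal S)\le C\Delta_n$ for all $s\le\tau$, with a nonrandom constant. Once $C\Delta_n<1/2$, continuity of $U_s$ forces $\tau=1$. This is (b).

(c) If $A\in e^E\mathcal S$, then $A^N\in e^{NE}\mathcal S$ for all $N$ by (2.3). Since $\mathcal S$ is a compact group, the spectral radius formula shows that the $j$th exterior powers of $A$ and $e^E$ have the same spectral radius, for each $j$. So the eigenvalues of $A$ have moduli $e^{a_1},\dots,e^{a_d}$. By (b), $e^{E_n}$ approaches the compact set $e^E\mathcal S$, and (c) follows from the continuity of eigenvalues.

(d) Let $J_0=J(\phi,G_0)$ and $J_n=J(\phi_n,G_n)$. If $J_0H=0$, then $e^{sH}\in\mathcal S$ for all $s$ by Propositions 4.5 and 4.6. As $\mathcal S$ is finite, $H=0$, so $J_0$ is injective. By (4.4) and (4.5), $J_n\to J_0$ in probability. The normal equations give
$$E_n-E=-(J_n^*J_n)^{-1}J_n^*R(\phi_n-\phi,E,G_n), \tag{4.13}$$
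and the bound follows from (4.4).

By (4.4) and (4.5), replacing $(J_n,G_n)$ by $(J_0,G_0)$ in (4.13) costs $o_P(1)\Delta_n$. This proves (4.1) with
$$\Lambda(x)=-(J_0^*J_0)^{-1}J_0^*R(\delta_x,E,G_0).$$
By (4.7), $\Lambda$ is continuous and $\|\Lambda\|\le Cw_0$. □

The unknown norming matrices can be removed from the conclusion.

**Corollary 4.7.** *Under the basic assumptions, there are random orthogonal matrices $O_n$ such that $O_n'\hat\phi_n\to G_0\phi$ in probability. If $\mathcal S$ is finite, then also $O_n'\hat F_nO_n\to G_0EG_0^{-1}$ in probability.*

*Proof.* Combine (4.11) and $G_n\to G_0$ with Lemma 4.3 and Theorem 4.1(d). □

## 5. Independent data and time series

**Example 5.1.** Let the $X_t$ be independent and identically distributed (IID), with a law satisfying (2.1). Then $\operatorname{Var}\phi_n(f)\le k^{-1}(mB_m\mu)(|f|^2)$, so (B2) holds whenever $m\to\infty$ and $k\to\infty$. Taking $f=w_0e_\omega$ and integrating over $\omega$ gives
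$$\Delta_n=O_P(k^{-1/2}+b_m). \tag{5.1}$$
If $\mathcal S$ is finite and $\sqrt k\,b_m\to0$, then
$$\sqrt k\,(E_n-E)\Rightarrow N\big(0,\phi(\Lambda\otimes\Lambda)\big). \tag{5.2}$$
To see this, use (4.1). The mean of $(\phi_n-\phi)(\Lambda)$ is $O(b_m)$ by (4.4). Its centered version, multiplied by $\sqrt k$, is a sum of independent terms bounded by $Ck^{-1/2}$. The covariance of this sum tends to $\phi(\Lambda\otimes\Lambda)$ by Lemma 4.3, so Lindeberg's theorem applies.

**Example 5.2.** Let $(X_t)$ be stationary and ergodic, with a marginal law satisfying (2.1). Take a sequence $h_j\in C_c(\Gamma)$ that determines vague convergence. For each fixed $m$, the ergodic theorem gives an $n_m\ge m^2$ such that
$$\mathbb E\Big|\frac mn\sum_{t\le n}h_j(B_mX_t)-(mB_m\mu)(h_j)\Big|\le\frac1m\qquad(j\le m,\ n\ge n_m).$$
Thus Theorem 4.1 applies whenever $m(n)\to\infty$ so slowly that $n_{m(n)}\le n$. The permitted growth depends on the process.

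For moving averages, the growth of $m$ need not be restricted. Let $Z_t$ be IID and satisfy (2.1) with norming matrices $A_m$, exponent $E_Z$ and limit $\phi_Z$. Let $\bar a$ be the largest real part of an eigenvalue of $E_Z$, and fix $0<\delta\le1$ with $\delta<1/\bar a$. Consider
$$X_t=\sum_{j=-\infty}^\infty C_jZ_{t-j}.$$

**Proposition 5.3.** *Let $B_m$ satisfy the first limit in (2.1), with $a_1>0$. Suppose that $B_mC_jA_m^{-1}\to\bar C_j$ for each $j$, that the ranges of the $\bar C_j$ together span $\mathbb R^d$, and that $c_j=\sup_m\|B_mC_jA_m^{-1}\|$ satisfies $\sum c_j^\delta<\infty$. Then the basic assumptions hold with $\phi=\sum\bar C_j\phi_Z$, whenever $m\to\infty$ and $k\to\infty$. If $\sum c_j^{\delta/2}<\infty$, then (5.1) holds too.*

The proof uses the single large jump argument of Davis and Resnick [6], and a projection bound as in Wu [23].

*Proof.* Put $\xi_j=B_mC_jZ_{-j}$ and $V_j=|\xi_j|\wedge1$. Lemma 4.2, applied to $Z_0$, gives $\mathbb E|Z_0|^\delta<\infty$ and, for a suitable $\beta'>1$,
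$$m\,\mathbb P(|\xi_j|>r)\le Cc_j^\delta r^{-\beta'}\quad(r\le1),\qquad\mathbb EV_j\le\mathbb E|\xi_j|^\delta\le Cc_j^\delta m^{-\delta/\beta'}. \tag{5.3}$$
In particular the series for $X_t$ converges almost surely. Fix $N>\beta'/\delta$. For independent nonnegative variables, Rosenthal's inequality [18] states that $\mathbb E(\sum W_j)^N\le C_N[\sum\mathbb EW_j^N+(\sum\mathbb EW_j)^N]$. With (5.3) this gives
$$m\,\mathbb E\Big(\sum_j(V_j\wedge\eta)\Big)^N\le C\eta^{N-\beta'}+o(1)\qquad(0<\eta\le1). \tag{5.4}$$

Let $f$ be bounded and Lipschitz, vanishing on $\{|x|\le\varepsilon\}$, and let $\eta<\varepsilon\wedge1$. Distinguishing whether or not some $V_j$ exceeds $\eta$, we find
$$\Big|f\Big(\sum_j\xi_j\Big)-\sum_jf(\xi_j)\Big|\le C\,\mathbf 1\Big\{\sum_j(V_j\wedge\eta)>\varepsilon\Big\}+C\sum_j\sum_{i\ne j}\mathbf 1\{V_j>\eta\}V_i .$$
Take expectations and multiply by $m$. The last term tends to zero by independence and (5.3). By (5.4), the upper limit of the other term tends to zero with $\eta$. Hence $\phi_n(f)$ differs by $o(1)$ in $L^1$ from
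$$\sum_j\frac1k\sum_{t\le n}f(B_mC_jZ_{t-j}).$$
The $j$th term has mean tending to $\phi_Z(f\circ\bar C_j)$, variance $O(1/k)$, and $L^1$ norm at most $Cc_j^\delta$. So $\phi_n(f)\to\phi(f)$ in $L^1$. These test functions determine convergence, and $\phi$ is full by the spanning condition. This proves (B1) and (B2).

For the rate, take $f=w_0e_\omega$ and $u_j=\sum_{i\ne j}\xi_i$. Since $f$ is bounded and $|\nabla f(x)|\le C(1+|\omega|)(|x|\wedge1)^N$,
$$|f(u_j+\xi_j)-f(u_j)|\le C(1+|\omega|)\,V_j\big((|u_j|\wedge1)^N+V_j^N\big).$$
By independence, (5.3) and (5.4), the $L^2$ norm $\zeta_j$ of the left side is at most $C(1+|\omega|)c_j^{\delta/2}m^{-1/2}$.

Let $\Pi_s=\mathbb E(\cdot\mid Z_v,v\le s)-\mathbb E(\cdot\mid Z_v,v<s)$. This projection annihilates functions of $(Z_v)_{v\ne s}$, so $\|\Pi_sf(B_mX_t)\|_2\le\zeta_{t-s}$. By orthogonality,
$$\operatorname{Var}\phi_n(f)\le\frac1{k^2}\sum_s\Big(\sum_{t=1}^n\zeta_{t-s}\Big)^2\le\frac n{k^2}\Big(\sum_j\zeta_j\Big)^2\le\frac{C(1+|\omega|)^2}k.$$
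Integration over $\omega$ gives (5.1). □

**Example 5.4.** In [16, Example 9.9], the nonzero $C_j$ are invertible and commute with every $A_m$, and $\sum\|C_j\|^\delta<\infty$. Proposition 5.3 applies with $B_m=A_m$.

**Example 5.5.** Suppose that $A_m=m^{-E_Z}$, where $E_Z=\sum_i\eta_i\pi_i$ is diagonalizable with real eigenvalues $\eta_1<\dots<\eta_p$ and spectral projections $\pi_i$. Let the $C_j$ be *any* matrices whose ranges together span $\mathbb R^d$, with $\sum\|C_j\|^\delta<\infty$.

Let $W_i$ be the span of the ranges of all $C_j\pi_l$ with $l\ge i$, so that $W_1=\mathbb R^d$ and $W_{p+1}=\{0\}$. Let $\sigma_i$ project orthogonally onto $W_i\cap W_{i+1}^\perp$, and put $E=\sum\eta_i\sigma_i$ and $B_m=m^{-E}$. Since $\sigma_iC_j\pi_l=0$ for $l>i$,
$$B_mC_jA_m^{-1}=\sum_{l\le i}m^{\eta_l-\eta_i}\sigma_iC_j\pi_l\to\bar C_j=\sum_i\sigma_iC_j\pi_i .$$
Here $c_j\le C\|C_j\|$, and the ranges of the $\bar C_j\pi_i$ together span the range of $\sigma_i$. So Proposition 5.3 applies. In particular (5.1) holds for causal vector ARMA processes with these innovations and $C_0=I$.

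## 6. The rate of convergence

Suppose that (5.1) holds and $b_m=O(m^{-\gamma})$ for some $\gamma>0$. With $m\asymp n^{1/(2\gamma+1)}$, the bounds in Theorem 4.1(b) and (d) are $O_P(n^{-\gamma/(2\gamma+1)})$. Hall and Welsh [8] show that this is the best rate for a scalar tail index under the analogous bias condition. We show that it is also the best rate for an imaginary part.

Identify $\mathbb R^2$ with $\mathbb C$, and fix $a,\gamma>0$. Let $\mathbb P(T>r)=1/r$ for $r\ge1$, and let $\Theta$ be an independent angle with density $(2+\cos u)/(4\pi)$. Let $\mathcal P$ be the family of laws of
$$X=T^{a+i\kappa}e^{i(\Theta+\chi(T))},$$
where $1\le\kappa\le2$ and $\chi$ is real and measurable, with $|\chi(r)-\chi_\infty|\le r^{-\gamma}$ for some constant $\chi_\infty$.

Take $B_m=e^{-i\chi_\infty}m^{-a-i\kappa}$. Then (2.1) holds with $E$ equal to multiplication by $a+i\kappa$. The limit $\phi_\kappa$ is the image of $s^{-2}ds\times\mathbb P(\Theta\in du)$ under $(s,u)\mapsto s^{a+i\kappa}e^{iu}$. Moreover
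$$|(mB_m\mu-\phi_\kappa)(w_0e_\omega)|\le\int_0^{1/m}w_0(s^a)\frac{ds}{s^2}+|\omega|\int_{1/m}^\infty w_0(s^a)s^a(ms)^{-\gamma}\frac{ds}{s^2},$$
so $b_m\le Cm^{-\gamma}$ uniformly over $\mathcal P$.

**Theorem 6.1.** *Let the data be IID with a law in $\mathcal P$, and put $r_n=n^{-\gamma/(2\gamma+1)}$. For $m\asymp n^{1/(2\gamma+1)}$, the eigenvalues of $\hat E_n$ are $a\pm i\kappa+O_P(r_n)$, uniformly over $\mathcal P$. Conversely, there is a $c>0$ such that, for all large $n$, every estimator $\tilde\kappa$ satisfies*
$$\sup_{\mathcal P}\mathbb P(|\tilde\kappa-\kappa|\ge cr_n)\ge c.$$

*Proof.* The function $L_{\phi_\kappa}$ depends only on $\phi_\kappa+(-I)\phi_\kappa$, which is rotation invariant. So $P_0$ is scalar and all symmetries are orthogonal. No nontrivial rotation preserves $\phi_\kappa$, hence $\mathcal S$ is finite.

For uniformity, it suffices to consider a sequence of laws in $\mathcal P$ with $\kappa_n\to\kappa$. The bounds (4.2) and (5.1) hold uniformly, and (B2) holds with limit $\phi_\kappa$. The proofs of Lemma 4.3 and Proposition 4.4 use nothing else about the data. So $G_n\to G_0$ and $J_n\to J_0$, where $J_0$ is injective. Identity (4.13) holds with $E=a+i\kappa_n$ and $\phi=\phi_{\kappa_n}$, and gives $E_n-(a+i\kappa_n)=O_P(r_n)$. The limiting eigenvalues are simple, so their errors have the same order.

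For the lower bound, put $M=n^{1/(2\gamma+1)}$ and $h=\gamma M^{-\gamma}=\gamma r_n$. Compare the law with $\kappa=1$, $\chi=0$ to the law with $\kappa=1+h$, $\chi(r)=-h\log(r\wedge M)$. The latter lies in $\mathcal P$ for large $n$, because $h\log_+(M/r)\le r^{-\gamma}$.

Given $T$, the two laws differ by a rotation through $h\log_+(T/M)$. The density of $\Theta$ is Lipschitz and bounded below, so a rotation through $v$ has Kullback–Leibler divergence at most $Cv^2$. The divergence $D$ between the two samples is thus at most
$$Cnh^2\,\mathbb E\log_+^2(T/M)=2Cnh^2/M=2C\gamma^2 .$$
Any test between two laws at divergence $D$ has an error probability of at least $e^{-D}/4$, see [21, Theorem 2.2]. Apply this to the test that picks the value of $\kappa$ nearer to $\tilde\kappa$. □

## 7. Portfolio quantiles

Knowing the whole exponent allows extrapolation for all portfolios $\theta$ at once. Let $l=l(n)\ge2$ be integers, and define
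$$q_\theta=\inf\{r>0:\mathbb P(|\theta\cdot X_1|>r)\le1/(ml)\},$$
$$\hat q_\theta=\inf\big\{r>0:\#\{t\le n:|\theta\cdot l^{\hat E_n}X_t|>r\}\le k\big\}.$$
This is a matrix version of Weissman's estimator [22]. Cai, Einmahl and de Haan [4] extrapolate with a scalar exponent, and de Haan and Sinha [5] extrapolate coordinate by coordinate.

**Theorem 7.1.** *Suppose that the basic assumptions hold with $B_m=m^{-E}$, and that $\Delta_nl^{a_d-a_1+\varepsilon}\to0$ in probability for some $\varepsilon>0$. Then*
$$\sup_{\theta\ne0}|\hat q_\theta/q_\theta-1|\to0\quad\text{in probability}.$$

*Proof.* Write $\log l=Ns$ with $N=\lceil\log l\rceil$. By Theorem 4.1(b), with probability tending to one $e^{sE_n}=A+H$, where $A\in e^{sE}\mathcal S$ and $\|H\|\le C\Delta_n$. By (2.3), $A^j\in e^{jsE}\mathcal S$ for every integer $j$. Hence $\|A^{-j-1}\|\|A^j\|\le Cl^{a_d-a_1+\varepsilon/2}$ for $0\le j<N$, and so
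$$A^{-N}(A+H)^N=(I+A^{-N}HA^{N-1})\cdots(I+A^{-1}H)\to I$$
in probability. Thus $U_n=l^{-E}l^{E_n}$ satisfies $\operatorname{dist}(U_n,\mathcal S)\to0$ in probability.

Let $q(\nu,v)=\inf\{r>0:\nu\{|v\cdot x|>r\}\le1\}$. With $v=((ml)^E)'\theta$ and $\nu_n=ml\,B_{ml}\mu$, we have
$$q_\theta=q(\nu_n,v),\qquad\hat q_\theta=q(\phi_n,U_n'v).$$
By homogeneity we may take $|v|=1$.

The support of $\phi$ is invariant under $\lambda^E$, so together with the origin it is connected. It contains a basis, and $|(\lambda^E)'v|\to\infty$ as $\lambda\to\infty$, so $|v\cdot x|$ is unbounded on it. Hence $|v\cdot x|$ takes every positive value there. With (4.3), this shows that $\phi\{|v\cdot x|>r\}$ decreases strictly from $\infty$ to $0$. Therefore $0<q(\phi,v)<\infty$, and $q$ is jointly continuous at $(\phi,v)$ for each $v\ne0$.

Every subsequence has a further subsequence along which $\phi_n\to\phi$ and $\operatorname{dist}(U_n,\mathcal S)\to0$ almost surely. Fix such an outcome and any unit vectors $v_n$. By compactness we may assume that $v_n\to v$ and $U_n\to U\in\mathcal S$. Then $q(\nu_n,v_n)\to q(\phi,v)$, and $q(\phi_n,U_n'v_n)\to q(\phi,U'v)=q(\phi,v)$. This proves uniform convergence of the ratio. □

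**Example 7.2.** In the setting of Theorem 7.1, suppose that $\Delta_n=O_P(k^{-1/2})$ and $a_d-a_1<1/2$. The last condition holds if all the tail indices $1/a_j$ lie in $(1,2)$, or if all lie in $(2,4)$. These are the two main ranges considered for financial data in [16]. We may then take $l=\lceil k^{1+\eta}\rceil$ for a small $\eta>0$. The probability $1/(ml)$ is $o(1/n)$, so the estimated quantiles lie beyond the range of the data.

## 8. Conclusions

The scaling law of a regularly varying tail becomes a linear equation for the exponent after differentiation. When the tail empirical measure is consistent, solving this equation by least squares recovers the exponent up to coordinates and symmetries. If the symmetry group is finite, all the complex eigenvalues are recovered as well. For independent data and a wide class of moving averages, the error bound has the same form as for Hill's estimator. As with that estimator, a threshold must be chosen, and we have not addressed how to choose it from the data.
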